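\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}
\setlist[enumerate]{label=(\alph*),itemsep=1pt}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathrm I_d}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\m}{\mathfrak m}
\newcommand{\dd}{\mathrm d}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Cov}{Cov}
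\DeclareMathOperator{\tr}{tr}

\title{Optimal Transport via Preconditioned F\"ollmer Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The F\"ollmer flow carries a Gaussian measure to a target in unit time, using only the scores of Gaussian smoothings of the target. Its flow map is in general not the optimal transport map. We show that a time-dependent preconditioner removes this defect. There is a sequence of preconditioner schedules, depending only on the dimension, along which the F\"ollmer map converges in $L^2$ to the Brenier map for every target with finite second moment. We also determine all maps that preconditioning can approximate in dimension at least two. These are all transports if the target is not centrally symmetric, all odd transports if it is symmetric but not Gaussian, and only linear transports if it is Gaussian. The proof shows that loops of preconditioners generate the Hamiltonian dynamics of the smoothed one-dimensional marginals of the target, and that these dynamics generate everything else. The results are qualitative and give no bound on the length of the schedules.
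\end{abstract}

\noindent\textbf{Key words.} F\"ollmer flow, preconditioning, optimal transport, holonomy, ensemble controllability

\noindent\textbf{AMS subject classifications.} 49Q22, 93B05, 60J60

\section{Introduction}
A map that pushes a Gaussian measure forward to a target $\nu$ is a deterministic sampler for $\nu$. In dimension two and higher there are many such maps. The Brenier map \cite{brenier} is the one that moves mass least, but finding it means solving a Monge--Amp\`ere equation.

The F\"ollmer flow \cite{dai} avoids this equation. It is an ordinary differential equation (ODE) whose velocity is computed from Gaussian smoothings of $\nu$. Up to changes of time and scale, it is the heat flow construction of Kim and Milman \cite{km} and the probability flow of diffusion models \cite{song}. Ding, Jiao, Lu, Yang and Yuan \cite{ding} proposed it for sampling, as an alternative to computing the optimal map. They equipped it with a covariance matrix $\Sigma$, called the preconditioner, found numerically that the choice of $\Sigma$ matters, and trained a one-step neural sampler on the flow map.

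The flow map equals the Brenier map in dimension one, and for Gaussian targets when $\Sigma=\I$. Khrulkov et al.\ \cite{khrulkov} conjectured from experiments that the two maps always agree, and Lavenant and Santambrogio \cite{ls} disproved this. Tanana \cite{tanana} had earlier given a counterexample with an anisotropic Gaussian source.

We ask which maps the flow can produce when its preconditioner varies in time. The schedule $t\mapsto\Sigma_t$ is a very restricted control, since it does not depend on the position of the particle. If one schedule is to serve all targets, it cannot depend on $\nu$ either.

\subsection*{Contributions}
We answer this question for every target with finite second moment. No density, smoothness or convexity is assumed.
\begin{itemize}
\item One sequence of schedules, chosen before the target is known, makes the F\"ollmer map converge to the Brenier map of every target (Theorem~\ref{thm:opt}). This carries over to Euler's method (Corollary~\ref{cor:euler}).
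\item For each target we identify the closure of the set of all preconditioned F\"ollmer maps. Central symmetry and Gaussianity are the only obstructions (Theorem~\ref{thm:class}).
\item Both results follow from a simultaneous approximation theorem: one schedule can steer a whole compact family of targets to separately prescribed maps (Theorem~\ref{thm:main}).
\end{itemize}

\subsection*{Related work}
The closest results are the comparisons with the Brenier map in \cite{km,tanana,khrulkov,ls}. They concern a fixed noise geometry, as does the stability theory of Chewi, Eichinger and Pooladian \cite{cep}. Matrix-valued schedules appear in the operator interpolants of Negrel et al.\ \cite{negrel}. Albergo et al.\ \cite{albergo} optimize a path of interpolation parameters to reduce transport cost, and Becker et al.\ \cite{becker} optimize schedules for Gaussian targets. Obzherin and Khrulkov \cite{ok} study marginal-preserving changes of the velocity field. Abdelgalil and Georgiou \cite{ag} study the holonomy of optimal transport along loops of Gaussian measures, which is closely related to the Gaussian case of Theorem~\ref{thm:class}. We know of no earlier result in which the schedule alone recovers the optimal map of a general target.

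Our method draws on control theory. Approximating diffeomorphisms by products of flows from a dense Lie algebra is the approach of Anders\'en and Lempert \cite{al}; see also Agrachev and Sarychev \cite{as}. Li and Khaneja \cite{lk} use brackets and polynomial approximation to steer a continuum of systems with one control. The principle that linear operations together with one nonlinearity are universal appears in Lloyd and Braunstein \cite{lb}. The approximation of measure-preserving maps by swaps of adjacent cubes follows Brenier and Gangbo \cite{bg}. The new difficulty here is that the vector fields are dictated by an arbitrary unknown target, and they degenerate near Gaussian and symmetric targets.

\subsection*{Organization}
Section~\ref{sec:flow} defines the flow. Section~\ref{sec:maps} describes the attainable maps, and Section~\ref{sec:opt} treats the optimal map. Appendix~\ref{app:well} proves well-posedness, Appendix~\ref{app:fields} identifies the vector fields generated by loops, and Appendix~\ref{app:maps} completes the proofs.

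\subsection{Notations}
Throughout, $d\ge2$. The standard Gaussian measure on $\R^d$ is $\gamma$, its density is $\varphi$, and $\|\cdot\|_p$ is the norm of $L^p(\gamma;\R^d)$. In dimension one the density and distribution function are $\varphi_1$ and $\Phi$. The vectors $X\sim\nu$ and $Z\sim\gamma$ are independent, and $\check\nu$ is the law of $-X$. A \emph{transport} to $\nu$ is a measurable map $G$ with $G_\#\gamma=\nu$. Gaussian targets may be degenerate.

The set of positive definite matrices is $\mathbb S_{++}$, and $a\wedge b=ab^\top-ba^\top$. For a positive density $\rho$ and a matrix field $\Omega$ we write
\[
(\Div_\rho\Omega)_i=\rho^{-1}\sum_j\partial_j(\rho\,\Omega_{ij}).
\]
The time-$t$ flow map of a vector field $v$, on its maximal domain, is $e^{tv}$.

\subsection{Preliminaries}
We use three conditions.

\begin{condition}\label{c:mom}
The target $\nu$ has a finite second moment.
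\end{condition}

\begin{condition}\label{c:fam}
$\K$ is a weakly closed set of centered probability measures with uniformly bounded second moments, and $\check\nu\in\K$ whenever $\nu\in\K$.
\end{condition}

Such a set is compact and metrizable. Its Gaussian members form a closed subset $\N$.

\begin{condition}\label{c:maps}
The maps $(G_\nu)_{\nu\in\K}$ satisfy:
\begin{enumerate}
\item $G_\nu$ is a transport to $\nu$, and $\nu\mapsto G_\nu$ is continuous in $L^1(\gamma)$;
\item $G_{\check\nu}(z)=-G_\nu(-z)$;
\item $G_\nu(z)=\Cov(\nu)^{1/2}z$ for $\nu\in\N$.
\end{enumerate}
\end{condition}

\begin{remark}\label{r:brenier}
Under Condition~\ref{c:mom} there is an a.e.\ unique transport $T_\nu^{\opt}$ minimizing $\|T-\id\|_2$ \cite{brenier}. If $\nu_k\to\nu$ weakly with bounded second moments, then $T^{\opt}_{\nu_k}\to T^{\opt}_\nu$ in $\gamma$-probability \cite[Theorem 5.20 and Corollary 5.23]{villani}, and hence in $L^1$. So the Brenier maps satisfy (a). They satisfy (b) by uniqueness, and (c) is the usual formula for Gaussian targets.
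\end{remark}

\section{F\"ollmer flow with a time-dependent preconditioner}\label{sec:flow}

\begin{definition}[Scheduled F\"ollmer flow]
A \emph{schedule} is a continuous, piecewise smooth path $\Sigma:[0,1]\to\mathbb S_{++}$ that equals $\I$ near $t=0$ and near $t=1$. Let $q_t$ be the density of $tX+\sqrt{1-t^2}\,\Sigma_t^{1/2}Z$, and let $S(t,x)=\nabla\log q_t(x)$. The flow solves
\begin{equation}\label{eq:flow}
\frac{\dd X_t}{\dd t}=V(t,X_t),\quad X_0=z,\qquad
V(t,x)=\frac{x+\Sigma_tS(t,x)}{t}-\frac{1-t^2}{2}\,\dot\Sigma_t\,S(t,x),
\end{equation}
with $V(0,x)=\E X$.
\end{definition}

The first term of $V$ is the velocity of \cite{ding} with a centered reference measure. The second term accounts for the motion of the preconditioner.

\begin{theorem}[Well-posedness]\label{thm:well}
Suppose Condition~\ref{c:mom} holds. For every schedule and every $z$, \eqref{eq:flow} has a unique solution on $[0,1)$. The map $z\mapsto X_t$ is a diffeomorphism pushing $\gamma$ to $q_t$. As $t\to1$ it converges in $L^2(\gamma)$ to a transport $T_\nu^\Sigma$ to $\nu$.
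\end{theorem}

Every schedule therefore gives an exact sampler, and only the coupling between $z$ and the sample changes. We write $T_\nu$ for the usual F\"ollmer map, obtained with $\Sigma_t\equiv\I$.

\begin{remark}[Translation]\label{r:trans}
Translating $\nu$ by $b$ replaces $X_t$ by $X_t+tb$. It thus adds $b$ to $T_\nu^\Sigma$, as it does to $T_\nu^{\opt}$. So it is enough to study centered targets.
\end{remark}

\section{Attainable transport maps}\label{sec:maps}
All our results rest on the following theorem. Its proof occupies Appendices~\ref{app:fields} and~\ref{app:maps}.

\begin{theorem}[Simultaneous approximation]\label{thm:main}
Suppose Conditions~\ref{c:fam} and~\ref{c:maps} hold. For every $\varepsilon>0$ there is a schedule $\Sigma$ such that
\[
\sup_{\nu\in\K}\|T^\Sigma_\nu-G_\nu\|_1\le\varepsilon .
\]
\end{theorem}

For a single target it yields a complete classification.

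\begin{theorem}[Classification]\label{thm:class}
Let $\nu$ be centered and satisfy Condition~\ref{c:mom}. The closure in $L^2(\gamma)$ of $\{T_\nu^\Sigma:\Sigma\text{ a schedule}\}$ is
\begin{enumerate}
\item the set of all transports to $\nu$, if $\nu\neq\check\nu$;
\item the set of all odd transports to $\nu$, if $\nu=\check\nu$ and $\nu$ is not Gaussian;
\item $\{z\mapsto\Cov(\nu)^{1/2}Oz:\ O\in SO(d)\}$, if $\nu$ is Gaussian.
\end{enumerate}
\end{theorem}

\begin{remark}
By (a), every exact one-step generator of an asymmetric target is a limit of F\"ollmer maps. Thus the map that a neural F\"ollmer sampler is trained to imitate can be made close to any such generator. In the other direction, take centered asymmetric targets $\nu$ and $\nu'\notin\{\nu,\check\nu\}$, however close to each other. Apply Theorem~\ref{thm:main} to these and their reflections, with $G_\nu$ a function of $z_1$ and $G_{\nu'}$ a function of $z_2$. The resulting schedule produces, from one seed, two samples that are $L^1$-close to an independent pair.
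\end{remark}

\section{Convergence to the optimal map}\label{sec:opt}

\subsection{Universal schedules}
By Remark~\ref{r:brenier}, the obstructions in Theorem~\ref{thm:class} never exclude the Brenier map. This leads to our main result.

\begin{theorem}[Optimal transport by preconditioning]\label{thm:opt}
There are schedules $\Sigma^1,\Sigma^2,\dots$, depending only on $d$, such that
\[
\lim_{n\to\infty}\big\|T^{\Sigma^n}_\nu-T^{\opt}_\nu\big\|_2=0
\]
for every probability measure $\nu$ on $\R^d$ with finite second moment. Moreover, $\|T^{\Sigma^n}_\nu-T^{\opt}_\nu\|_1\le1/n$ whenever $\tr\Cov(\nu)\le n$.
\end{theorem}

\subsection{Euler's method}
Given $\delta\in(0,1)$ and $K\ge1$, let $t_k=k(1-\delta)/K$ and
\begin{equation}\label{eq:euler}
x_0=Z,\qquad x_{k+1}=x_k+(t_{k+1}-t_k)V(t_k,x_k),\qquad k=0,\dots,K-1,
\end{equation}
where $\dot\Sigma$ means the right derivative.

\begin{corollary}\label{cor:euler}
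For all $R,\varepsilon>0$ there are $\Sigma$, $\delta$ and $K$, depending only on $(d,R,\varepsilon)$, such that
\[
\mathbb P\big(|x_K-T^{\opt}_\nu(Z)|>\varepsilon\big)\le\varepsilon\qquad\text{whenever }\E|X|^2\le R .
\]
\end{corollary}

So the optimal map at a point is approximated by following a single particle for finitely many steps, with coefficients that are the same for all targets. No optimization over maps and no interaction between particles is involved.

\section{Conclusions}
The preconditioner controls the F\"ollmer map as completely as symmetry allows, unless the target is Gaussian. In particular, a fixed sequence of schedules recovers quadratic optimal transport from the Gaussian to every target.

These are existence results, and we claim no efficient algorithm. The schedules come from iterated commutators, and we have no bound on their length. They also add and remove noise repeatedly. Three questions remain. How long must a schedule be for a given accuracy? Which maps are attainable when the noise-to-signal matrix $(t^{-2}-1)\Sigma_t$ must decrease? Can a few loops already lower the transport cost substantially in practice?

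\appendix

\section{Derivation and well-posedness}\label{app:well}
Statements about continuity in $\nu$ refer to the weak topology on a set of targets with bounded second moments.

\subsection{Paths of covariance matrices}
For $C\succ0$ let $p_C$ be the density of $\nu*N(0,C)$. For $M\succeq0$ let $\rho_M$ be the density of $MX+Z$, and put
\[
D_M(x)=\E[X\mid MX+Z=x]=\frac{\E[X\varphi(x-MX)]}{\rho_M(x)} .
\]
By uniform integrability of $|X|$, the functions $\rho_M$, $D_M$ and all their $x$-derivatives are continuous in $(\nu,M,x)$. The field $MD_M=x+\nabla\log\rho_M$ is the gradient of the convex function $\log(\rho_M/\varphi)$. Jensen's inequality, applied first to the conditional law of $X$ and then to $\nu$, gives
\begin{equation}\label{eq:growth}
|\nabla\log\rho_M(x)|^2\le2\log\frac{\varphi(0)}{\rho_M(x)}\le\E|x-MX|^2 .
\end{equation}
After a linear change of variables, this shows that $\nabla\log p_C$ grows at most linearly, locally uniformly in $C$.

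For a piecewise smooth path $\lambda=(C_t)_{t\in[a,b]}$ in $\mathbb S_{++}$, the ODE
\begin{equation}\label{eq:par}
\dot y=-\tfrac12\dot C_t\nabla\log p_{C_t}(y)
\end{equation}
therefore defines a diffeomorphism $\Pi_\lambda$. It pushes $p_{C_a}$ to $p_{C_b}$, because the heat equation $\partial_tp_{C_t}=\frac12\nabla\cdot(\dot C_t\nabla p_{C_t})$ is the continuity equation of \eqref{eq:par}. The map $\Pi_\lambda$ does not depend on the parametrization of $\lambda$. Concatenating paths composes these maps, and reversing a path inverts its map.

If $C_t=M_t^{-2}$ with commuting matrices $M_t\succ0$, then the \emph{whitened} variable $x=M_ty$ solves
\begin{equation}\label{eq:white}
\dot x=\dot M_tM_t^{-1}\big(x+\nabla\log\rho_{M_t}(x)\big)=\dot M_tD_{M_t}(x).
\end{equation}
The right side makes sense at $M=0$, which allows us to start from infinite noise.

\begin{lemma}\label{l:theta}
For $M\succeq0$, the time-one map $\Theta_M$ of $\dd x/\dd s=MD_{sM}(x)$ is a diffeomorphism of $\R^d$ pushing $\gamma$ to $\rho_M$. The time-$s$ map is $\Theta_{sM}$, and $\Theta_0=\id$. The maps $\Theta_M^{\pm1}$ and their $x$-derivatives are continuous in $(\nu,M,x)$.
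\end{lemma}

\begin{proof}
Solutions exist locally near $s=0$. For $s>0$ the field has linear growth by \eqref{eq:growth}, so they exist up to $s=1$. The field is monotone, so the distance between two solutions is nondecreasing in $s$. A solution run backward from $s=1$ thus stays bounded and reaches $s=0$. This proves that $\Theta_M$ is a diffeomorphism. The other claims follow from the identity $\partial_s\rho_{sM}+\nabla\cdot(\rho_{sM}MD_{sM})=0$, from rescaling $s$, and from continuous dependence on parameters.
\end{proof}

\subsection{Loops and the proof of Theorem~\ref{thm:well}}
For a piecewise smooth loop $\lambda$ in $\mathbb S_{++}$ based at $\I$, define
\[
g_\lambda(\nu,\cdot)=\Theta_{\I}^{-1}\circ\Pi_\lambda\circ\Theta_{\I}.
\]
Each $g_\lambda(\nu,\cdot)$ is a diffeomorphism preserving $\gamma$. The families $g_\lambda$ form a group $\G$ under composition at fixed $\nu$. They are \emph{equivariant}, meaning that $g(\check\nu,x)=-g(\nu,-x)$.

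\begin{proof}[Proof of Theorem~\ref{thm:well}]
The substitution $y=X_t/t$ and $C_t=(t^{-2}-1)\Sigma_t$ turns \eqref{eq:flow} into \eqref{eq:par}. Where $\Sigma_t=\I$, the substitution $x=X_t/\sqrt{1-t^2}$ and $s=t/\sqrt{1-t^2}$ turns it into the ODE of Lemma~\ref{l:theta} with $M=\I$. This proves the claims for $t<1$.

The derivative of $\tau\mapsto\tau\Theta_{\I/\tau}(z)$ is $\E[Z\mid X/\tau+Z=x]$ evaluated at $x=\Theta_{\I/\tau}(z)$. Its $L^2(\gamma)$ norm is at most $\sqrt d$. Hence there is a transport $T_\nu$ to $\nu$ with
\begin{equation}\label{eq:tail}
\|\tau\Theta_{\I/\tau}-T_\nu\|_2\le\tau\sqrt d .
\end{equation}
The path $C_t$ begins and ends on the ray of scalar matrices. Closing its middle part along this ray gives a loop $\lambda$ based at $\I$. For $t$ near $1$ and $\tau^2=t^{-2}-1$ we then have $X_t/t=\tau\Theta_{\I/\tau}\circ g_\lambda$. The limit therefore exists and equals
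\begin{equation}\label{eq:factor}
T^\Sigma_\nu=T_\nu\circ g_\lambda(\nu,\cdot).\qedhere
\end{equation}
\end{proof}

We record three consequences. First, every loop arises from a schedule, by inserting it into the ray and reparametrizing. Second, $\nu\mapsto T_\nu$ is continuous in $L^1(\gamma)$. Indeed, $\Theta_{\I/\tau}$ is pointwise continuous in $\nu$ and bounded in $L^2$, and \eqref{eq:tail} is uniform in $\nu$. Third, for $\nu=N(0,\Gamma)$ we have $\Theta_{s\I}=(\I+s^2\Gamma)^{1/2}$, so $T_\nu=\Gamma^{1/2}$. In particular the family $(T_\nu)$ satisfies Condition~\ref{c:maps}.

\section{Vector fields generated by loops}\label{app:fields}
Fix $\K$ as in Condition~\ref{c:fam}. A \emph{smooth family} is a function or map of $(\nu,x)$ whose $x$-derivatives of all orders, including order zero, are jointly continuous. A function $a$ on $\K$ is \emph{even} if $a(\check\nu)=a(\nu)$.

\subsection{Preparations}
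Call a continuous map from an open subset of $\K\times\R^d$ to $\R^d$ \emph{reachable} if, on each compact subset of its domain, it is a uniform limit of elements of $\G$. Compositions at fixed $\nu$ and locally uniform limits of reachable maps are reachable.

Let $\g$ be the set of smooth families of vector fields $v$ such that $e^{tv}$ is reachable for all $t\in\R$. The fields need not be complete. Every element of $\g$ is equivariant.

\begin{lemma}\label{l:lie}
The set $\g$ is a Lie algebra. It contains every smooth family that is a locally uniform limit of its elements. It is invariant under pullback by the flow of any complete element of $\g$.
\end{lemma}

\begin{proof}
Suppose $\Psi_s=\id+su+o(s)$ locally uniformly on $\K\times\R^d$ as $s\downarrow0$, where $u$ is a smooth family. The convergence proof of Euler's method shows that $(\Psi_{t/n})^n\to e^{tu}$ uniformly on compact subsets of the domain of $e^{tu}$. For $v,w\in\g$, apply this to $e^{sv}e^{sw}$ and to the commutator of $e^{\sqrt s\,v}$ and $e^{\sqrt s\,w}$. Since $\g$ is stable under real scalars, we obtain $v+w\in\g$ and $[v,w]\in\g$.

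If $v_k\to v$ locally uniformly, Gr\"onwall's inequality with the local Lipschitz constant of $v$ gives $e^{tv_k}\to e^{tv}$ in the same sense. Finally, the flow of the pullback of $v$ by $e^{sw}$ is $e^{-sw}e^{tv}e^{sw}$.
\end{proof}

\subsection{Curvature}
For $c\in\R^d$, let $\psi_{\nu,c}$ be the increasing map that pushes $N(0,1)$ to the law of $\langle c,X\rangle+Z_1$. Set
\[
f_{\nu,c}=1/\psi_{\nu,c}' .
\]
The next lemma is the only place where loops are computed.

\begin{lemma}\label{l:curv}
The algebra $\g$ contains every linear field with a constant antisymmetric matrix, and it is invariant under $SO(d)$. For every $c$ it contains $\Div_\varphi\big(f_{\nu,c}(x_1)\,e_1\wedge e_2\big)$.
\end{lemma}

\begin{proof}
\emph{Step 1: small loops.} Write $p=p_C$, $\sigma=\nabla\log p$ and $H=\nabla^2\log p$. Moving $C$ in a symmetric direction $A$ according to \eqref{eq:par} is the flow of
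\[
\xi_A=\partial_A-\tfrac12(A\sigma)\cdot\nabla
\]
on $\mathbb S_{++}\times\R^d$. Since $\partial_A\log p=\frac12(\tr AH+\langle\sigma,A\sigma\rangle)$, we have
\[
\xi_A\sigma=\tfrac12(\nabla\tr AH+HA\sigma)=\tfrac12\Div_p(HA).
\]
The bracket $[\xi_A,\xi_B]$ therefore has no $C$-component, and its $y$-component is
\begin{equation}\label{eq:curv}
-\tfrac12B\,\xi_A\sigma+\tfrac12A\,\xi_B\sigma=\tfrac14\Div_p(AHB-BHA).
\end{equation}
As in Lemma~\ref{l:lie}, its flow is a limit of maps $\Pi_\lambda$, where $\lambda$ runs many times around a small parallelogram at $C$. In the whitened variable at $C=M^{-2}$, the fields \eqref{eq:curv} become
\[
v_M^{A,B}=\Div_{\rho_M}(AH_MB-BH_MA),\qquad H_M=\nabla^2\log\rho_M,
\]
where $A$ and $B$ again range over all symmetric matrices.

\emph{Step 2: change of base point.} Let $M\succ0$. Join $\I$ to $M^{-2}$ by the path $M_t^{-2}$, where $M_t$ runs along the segments $\I\to\epsilon\I\to\epsilon M\to M$. Applying $\Theta_{\I}$, then moving along this path, and then whitening gives the map
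\[
U_\epsilon=\Theta_M\,\Theta_{\epsilon M}^{-1}\,\Psi_\epsilon\,\Theta_{\epsilon\I}.
\]
By \eqref{eq:white}, $\Psi_\epsilon$ is the time-one map of $\dot x=\epsilon(M-\I)D_{M_t}(x)$. So $U_\epsilon^{\pm1}\to\Theta_M^{\pm1}$ locally uniformly as $\epsilon\to0$.

If $\Pi$ is the whitened map of a loop at $M^{-2}$, then $U_\epsilon^{-1}\Pi U_\epsilon\in\G$. Hence $\Theta_M^{-1}\Pi\Theta_M$ is reachable. By Step 1, the pullback $\Theta_M^*v_M^{A,B}$ lies in $\g$. By Lemmas~\ref{l:theta} and~\ref{l:lie}, this remains true for all $M\succeq0$.

\emph{Step 3: rank zero and rank one.} For $M=0$ the field is $(AB-BA)x$. Such commutators span the antisymmetric matrices. Invariance under $SO(d)$ follows from Lemma~\ref{l:lie}.

For $c\ne0$ take $M=cc^\top/|c|$, and use positively oriented orthonormal coordinates with $e_1=c/|c|$. Let $\varrho$ be the density of $\langle c,X\rangle+Z_1$, and write $\psi=\psi_{\nu,c}$ and $f=f_{\nu,c}$. Then
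\[
\rho_M=\varrho(x_1)\prod_{i\ge2}\varphi_1(x_i),\qquad \Theta_M(x)=(\psi(x_1),x_2,\dots,x_d).
\]
With $A=e_2e_2^\top$ and $B=e_1e_2^\top+e_2e_1^\top$ we get $AH_MB-BH_MA=e_1\wedge e_2$. Thus
\[
v_M^{A,B}=-x_2e_1-(\log\varrho)'(x_1)\,e_2 .
\]
Up to time reversal, this is Hamiltonian dynamics in the potential $-\log\varrho$. Since $\varrho(\psi)\psi'=\varphi_1$, we have
\begin{equation}\label{eq:f}
f=\varrho(\psi)/\varphi_1,\qquad f'(x)=(\log\varrho)'(\psi(x))+xf(x).
\end{equation}
The pullback is therefore $-x_2fe_1-(f'-x_1f)e_2=\Div_\varphi(f\,e_1\wedge e_2)$. A rotation brings these coordinates back to the standard ones.
\end{proof}

We need three properties of the functions $f_{\nu,c}$.

\begin{lemma}\label{l:f}
Let $\nu\in\K$.
\begin{enumerate}
\item Each $f_{\nu,c}$ is real analytic, $0<f_{\nu,c}\le1$, and $f_{\check\nu,c}(x)=f_{\nu,c}(-x)$.
\item The functions $(f_{\nu,c})_{c\in\R^d}$ determine $\nu$. They are all constant if and only if $\nu$ is Gaussian.
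\item If $\nu\ne\check\nu$, then $f_{\nu,c}'(0)\neq0$ for some $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y=\langle c,X\rangle$.

(a) The distribution function $\E\Phi(y-Y)$ is analytic with positive derivative, so $\psi$ is analytic. The function $\mathcal I=\varphi_1\circ\Phi^{-1}$ is concave, so
\[
\varrho(y)=\E\,\mathcal I(\Phi(y-Y))\le\mathcal I(\E\Phi(y-Y)).
\]
At $y=\psi(x)$ this reads $\varrho(\psi(x))\le\varphi_1(x)$, that is, $f\le1$. The reflection rule is immediate.

(b) The function $f$ determines $\psi$, because $\E\psi(Z_1)=0$. It therefore determines $\E e^{iY}=e^{1/2}\,\E e^{i\psi(Z_1)}$. Also, $\psi$ is linear exactly when $Y$ is Gaussian.

(c) Let $\varrho_s$ be the density of $sY+Z_1$. By Lemma~\ref{l:theta} in dimension one, $x(s)=\psi_{\nu,sc}(0)$ solves $s\dot x=x+(\log\varrho_s)'(x)$. Suppose $f'_{\nu,sc}(0)=0$ for all $s>0$. By \eqref{eq:f}, $\varrho_s'(x(s))=0$. So $x(s)=sy_0$ for a constant $y_0$, and
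\[
\E\big[(Y-y_0)e^{-s^2(Y-y_0)^2/2}\big]=0\qquad\text{for all }s>0 .
\]
By uniqueness of the Laplace transform, $Y-y_0$ is symmetric. Since $Y$ is centered, $y_0=0$. If this happens for every $c$, then $\nu=\check\nu$.
\end{proof}

\subsection{Planar fields}

\subsubsection*{Action and angle}
Let $(r,\vartheta)$ be polar coordinates in the $(x_1,x_2)$-plane, and let $J=e^{-r^2/2}\in(0,1]$. The planar Gaussian measure is $\dd J\,\dd\vartheta/2\pi$. To a smooth family $u(\nu,x_1,x_2)$ we attach the field
\[
v_u=J^{-1}(\partial_2u\,e_1-\partial_1u\,e_2),\qquad\text{that is,}\qquad \dot J=-\partial_\vartheta u,\quad\dot\vartheta=\partial_Ju .
\]
Let $\h=\{u:v_u\in\g\}$. By Lemma~\ref{l:lie}, $\h$ is a Lie algebra for
\[
\{u,w\}=\partial_Ju\,\partial_\vartheta w-\partial_\vartheta u\,\partial_Jw .
\]
It is closed among smooth families under locally uniform $C^1$ convergence. It is also invariant under composition with complete flows of its elements. By Lemma~\ref{l:curv} it contains $J$, which generates the rotations, and all the functions $Jf_{\nu,c}(x_1)$.

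Averaging over rotations shows that the complexification of $\h$ contains the Fourier components of its elements. Let $L_\ell$ be the space of functions $b(\nu,J)$ for which $be^{i\ell\vartheta}$ lies in this complexification. Write
\[
f_{\nu,c}(r\cos\vartheta)=\sum_{\ell\in\mathbb Z}F^c_\ell\,e^{i\ell\vartheta},\qquad h^c_\ell=JF^c_\ell\in L_\ell .
\]
The coefficients $F^c_\ell=F^c_{-\ell}$ are real, bounded by $1$, and analytic in $r\in\R$. For $\ell\ne0$ they vanish at $r=0$. We shall use four facts.
\begin{enumerate}[label=(F\arabic*)]
\item $F_0^c$ determines the even part of $f_{\nu,c}$, and $F_1^c$ determines its odd part. Moreover, $F_2^c\equiv0$ only if the even part is constant. To see this, expand in powers of $r$. The $\ell$th Fourier coefficient of $\cos^k\vartheta$ is nonzero exactly when $k\ge|\ell|$ and $k\equiv\ell\pmod 2$.
\item If $\nu\notin\N$ and $r>0$, then $F^c_\ell(r)\ne0$ for some $c$ and some $\ell\ge1$. Otherwise every $f_{\nu,c}$ would be constant on $[-r,r]$, hence constant, contrary to Lemma~\ref{l:f}(b).
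\item The flows of $h_\ell^c\cos\ell\vartheta$ and $h^c_\ell\sin\ell\vartheta$ are complete, because $|\dot J|\le|\ell|J$ along them.
\item Taking the coefficient of $e^{i(\ell+1)\vartheta}$ in $\partial_2[f_{\nu,c}(x_1)]=0$ gives
\[
r\partial_r(F^c_\ell-F^c_{\ell+2})=\ell F^c_\ell+(\ell+2)F^c_{\ell+2},\qquad\text{where } r\partial_r=2(\log J)\,J\partial_J .
\]
\end{enumerate}

\subsubsection*{Multipliers}
In the rest of this subsection a prime on a radial function denotes $\partial_J$. This operation preserves smooth radial families. Call a real smooth radial family $a$ a \emph{multiplier} if $aL_\ell\subset L_\ell$ for all $\ell\neq0$. Multipliers form an algebra. By polynomial approximation, a smooth function of a multiplier is a multiplier.

If $u\in L_0$ is real, then $\{u,be^{i\ell\vartheta}\}=i\ell u'be^{i\ell\vartheta}$, so $u'$ is a multiplier. Call $w=h^c_\ell h^{\bar c}_\ell$ a \emph{weight}, for any $\ell\ge1$ and $c,\bar c\in\R^d$. If $a$ is a multiplier, then
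\[
\{ah_\ell^ce^{i\ell\vartheta},\,h_\ell^{\bar c}e^{-i\ell\vartheta}\}=-i\ell\,(wa)' ,
\]
so $(wa)''$ is a multiplier too.

Let $\A$ be the smallest unital algebra that contains every $(h_0^c)'$ and is stable under $a\mapsto(wa)''$ for every weight $w$. Its elements are multipliers. They are even in $\nu$ and analytic in $J\in(0,1)$. For $a,b\in\A$,
\begin{equation}\label{eq:gamma}
2wa'b'=(wab)''-a(wb)''-b(wa)''+abw''\in\A .
\end{equation}

Fix $\nu_0\in\K\setminus\N$. Put $m=1$ if $\nu_0\ne\check\nu_0$, and $m=2$ otherwise. By Lemma~\ref{l:f} and (F1), there is $c_0$ such that $h:=h_m^{c_0}$ is not identically zero at $\nu_0$. Define
\[
W=h^2,\qquad\alpha=W''\in\A,\qquad\mathcal O=\{(\nu,J)\in\K\times(0,1]:\ W\alpha'^2>0\}.
\]
The open set $\mathcal O$ meets $\{\nu_0\}\times(0,1)$. If it did not, then $W'''\equiv0$ at $\nu_0$ by analyticity. But a quadratic polynomial with $0\le W\le J^2$ and $W(1)=0$ is zero.

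The next lemma is the key step. It says that the multipliers identify both the radius and the target.

\begin{lemma}[Separation]\label{l:sep}
Let $(\nu,J_0)\in\mathcal O$ and $(\tilde\nu,\tilde J_0)\in\K\times(0,1]$. If $a(\nu,J_0)=a(\tilde\nu,\tilde J_0)$ for all $a\in\A$, then $\tilde J_0=J_0$ and $\tilde\nu\in\{\nu,\check\nu\}$.
\end{lemma}

\begin{proof}
Functions evaluated at $\tilde\nu$ carry a tilde, and the others are evaluated at $\nu$. By \eqref{eq:gamma}, $W\alpha'^2\in\A$, so $(\tilde\nu,\tilde J_0)\in\mathcal O$. In particular, neither measure is Gaussian, and $J_0,\tilde J_0<1$.

\emph{Step 1: a local correspondence.} By \eqref{eq:gamma}, the derivation $W\alpha'\partial_J$ preserves $\A$. Let $J(t)$ and $\tilde J(t)$ be its integral curves from the two points, on a common interval. For $a\in\A$, the analytic functions $a(J(t))$ and $\tilde a(\tilde J(t))$ have the same derivatives of all orders at $t=0$, so they coincide. Both curves have nonzero speed. Hence there is a local analytic diffeomorphism $\tau$ with $\tau(J_0)=\tilde J_0$ and
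\[
\tilde a\circ\tau=a\qquad\text{for all }a\in\A .
\]
Applying this to $\alpha$ and to $w\alpha'^2$, we get
\begin{equation}\label{eq:w}
\tilde w\circ\tau=\tau'^2\,w\qquad\text{for every weight }w .
\end{equation}

\emph{Step 2: $\tau$ is affine.} Expand the identity $(\tilde W\tilde\alpha)''\circ\tau=(W\alpha)''$ using $\alpha=\tilde\alpha\circ\tau$. The terms containing $\tilde\alpha''$ cancel by \eqref{eq:w}, and so do the terms $\alpha^2$. Dividing by $\tilde\alpha'\circ\tau$ leaves
\[
2\tilde W'\circ\tau=W\tau''+2W'\tau' .
\]
Differentiating \eqref{eq:w} gives $\tilde W'\circ\tau=W'\tau'+2W\tau''$. Together these give $3W\tau''=0$. So $\tau$ is affine, and we extend it to $\R$.

\emph{Step 3: $\tau$ maps $(0,1)$ onto itself.} By analyticity, \eqref{eq:w} holds on the whole interval $(0,1)\cap\tau^{-1}((0,1))$. Every weight tends to zero at $0$ and at $1$. At an interior point some weight is nonzero, by (F2), for $\nu$ as well as for $\tilde\nu$.

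Let $J_1$ be an endpoint of the interval. One of $J_1$ and $\tau(J_1)$ lies in $\{0,1\}$, so by \eqref{eq:w} both do. Thus $\tau(J)=J$ or $\tau(J)=1-J$.

\emph{Step 4: $\tau(J)=1-J$ is impossible.} The function $(\tilde h^{c_0}_\ell)^2$ is even and analytic in $r$, so it is analytic in $J$ at $J=1$. If $\tau(J)=1-J$, then \eqref{eq:w} shows that $J^2(F^{c_0}_\ell)^2$ is analytic at $J=0$. Hence $F_m:=F_m^{c_0}$ and $F_{m+2}:=F_{m+2}^{c_0}$ are meromorphic functions of $\sqrt J$ near $0$.

The function $\log J$ is not meromorphic in $\sqrt J$. So (F4) forces
\[
(F_m-F_{m+2})'=0\qquad\text{and}\qquad mF_m+(m+2)F_{m+2}=0,
\]
first near $0$ and then for all $J$ by analyticity. Both coefficients vanish at $r=0$, so the first equation gives $F_m=F_{m+2}$. The second then gives $F_m\equiv0$. This contradicts $W(J_0)>0$.

\emph{Step 5: the targets.} We now have $\tau=\id$, so $\tilde J_0=J_0$. The functions $h_0^c$ and $\tilde h_0^c$ have the same derivative and tend to zero as $J\to0$, so they are equal. By \eqref{eq:w}, $\tilde h_1^c\tilde h_1^{\bar c}=h_1^ch_1^{\bar c}$ for all $c,\bar c$. By analyticity, $\tilde h_1^c=\pm h_1^c$, with one sign for all $c$. Now (F1) and Lemma~\ref{l:f} give $\tilde\nu=\nu$ for the plus sign and $\tilde\nu=\check\nu$ for the minus sign.
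\end{proof}

\subsubsection*{Localization}
Separation gives uniform approximation of Hamiltonians. An averaging argument upgrades this to approximation of their fields.

\begin{lemma}\label{l:local}
Let $b(\nu,J)$ be a real smooth family that is even in $\nu$ and compactly supported in $\mathcal O$. Then $u=bh\cos m\vartheta$ lies in $\h$.
\end{lemma}

\begin{proof}
Let $\mathcal Z_R=\K\times\{r\le R\}$. It suffices to approximate $u$ in $C^1$ on each $\mathcal Z_R$ by elements of $\h$.

By Lemma~\ref{l:sep}, $b$ takes equal values at any two points that $\A$ does not separate. The Stone--Weierstrass theorem gives $a_k\in\A$ with $a_k\to b$ uniformly on $\mathcal Z_{R+1}$. Choose a smooth function $\zeta$, vanishing near $0$, such that $\chi=\zeta(W\alpha'^2)$ equals $1$ on the support of $b$. Then
\[
u_k=\chi a_kh\cos m\vartheta\in\h .
\]
On $\mathcal Z_{R+1}$, the functions $u_k$ converge uniformly to $u$, and they vanish outside a fixed compact subset of $\mathcal O$. Here we regard $\mathcal O$ as a subset of $\K\times\R^2$.

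For $t\in\R^3$, let $\Psi_t$ be the composition of the flows of $J$, $h\cos m\vartheta$ and $h\sin m\vartheta$, run for times $t_1,t_2,t_3$. Let $\omega$ be a smooth probability density supported near $0\in\R^3$, and put
\[
\mathcal Su=\int u\circ\Psi_t\;\omega(t)\,\dd t .
\]
By (F3), $\mathcal S$ preserves $\h$. If the support of $\omega$ is small, then $\mathcal Su$ is $C^1$-close to $u$ on $\mathcal Z_R$.

The three fields span the plane at every point of $\mathcal O$. So for small $t$, and for $(\nu,x)$ near the compact set above, the map $t\mapsto\Psi_t(\nu,x)$ is a submersion. For any function $w$ we then have
\[
\nabla_x(w\circ\Psi_t)=\Lambda\,\nabla_t(w\circ\Psi_t),
\]
where the matrix $\Lambda(\nu,t,x)$ does not depend on $w$ and has bounded $t$-derivatives. Integrating by parts in $t$ gives
\[
\|\mathcal S(u_k-u)\|_{C^1(\mathcal Z_R)}\le C\sup_{\mathcal Z_{R+1}}|u_k-u| ,
\]
with $C$ independent of $k$. The right side tends to zero.
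\end{proof}

\begin{proposition}[Planar fields]\label{p:plane}
Let $a\in C(\K)$ vanish on $\N$, and let $U\in C^\infty(\R^2)$. Suppose $a(\check\nu)=\pm a(\nu)$ and $U(-x)=\pm U(x)$, with the same sign. Then $aU\in\h$.
\end{proposition}

\begin{proof}
Let $\m$ be the set of $u\in\h$ such that $\chi u\in\h$ for every even $\chi\in C(\K)$. It is a Lie algebra, and it is invariant under rotations and under the flows in (F3). Fix $\nu_0\notin\N$, and let $\m_0=\{u(\nu_0,\cdot):u\in\m\}$.

\emph{Step 1: one annulus.} Choose an open interval $I_0$ with $\{\nu_0\}\times\overline{I_0}\subset\mathcal O$. By Lemma~\ref{l:local} and rotation invariance, the complexification of $\m_0$ contains $b(J)e^{\pm im\vartheta}$ for all $b\in C_c^\infty(I_0)$. We have
\[
\{\beta e^{i\ell\vartheta},\,be^{im\vartheta}\}=i(m\beta'b-\ell\beta b')\,e^{i(\ell+m)\vartheta}.
\]
Taking $b=1$ on the support of $\beta$ produces the coefficient $\beta'$. Taking $b=J$ there produces $m(\beta J)'-(m+\ell)\beta$.

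By induction and complex conjugation, we obtain every coefficient in $C_c^\infty(I_0)$ at every nonzero frequency in $m\mathbb Z$. At frequency zero we obtain every coefficient with integral zero. Summing Fourier series, the $C^1$ closure of $\m_0$ contains every smooth function that is compactly supported in the annulus $\{J\in I_0\}$, has Gaussian mean zero, and is even if $m=2$.

\emph{Step 2: moving the annulus.} Consider the group generated at $\nu_0$ by the rotations and the flows in (F3). By (F2), each circle about the origin is crossed transversally by one of these flows. So $\R^2\setminus\{0\}$ lies in a single orbit.

If $m=1$, Lemma~\ref{l:f}(c) gives a Hamiltonian $h^c_1\cos\vartheta$ whose field is nonzero at the origin. The orbit is then $\mathcal Y=\R^2$. If $m=2$, all the flows commute with $x\mapsto-x$, and the group acts transitively on $\mathcal Y=(\R^2\setminus\{0\})/\pm$.

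In both cases the images of the annulus cover the connected manifold $\mathcal Y$. Any mean-zero function in $C_c^\infty(\mathcal Y)$ is a finite sum of mean-zero functions, each supported in one image. To see this, use a partition of unity and pass the integral of each piece along a chain of overlapping images. So the closure of $\m_0$ contains all mean-zero functions in $C_c^\infty(\mathcal Y)$.

\emph{Step 3: one target.} Fix a disc and $\epsilon>0$. We claim that for each $\nu_0\in\K$ there is $u\in\m$ whose field at $\nu_0$ is within $\epsilon$ of $a(\nu_0)v_U$ on the disc.

If $a(\nu_0)=0$, take $u=0$. Otherwise $\nu_0\notin\N$. If $m=1$, cut $U$ off outside the disc, correct its mean by a bump farther out, and apply Step 2. If $m=2$, the sign must be $+$, so $U$ is even. We then first subtract $U(0)$ and cut the function off in a disc of radius $\delta$ about the origin. This changes its gradient by $O(\delta)$, and we conclude as before.

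\emph{Step 4: all targets.} The fields of $u$ and of $aU$ are both equivariant and continuous in $\nu$. So the approximation holds within $2\epsilon$ on a reflection-invariant neighborhood of $\nu_0$. Take a finite subcover and a subordinate partition of unity $(\chi_j)$ consisting of even functions. Then $\sum_j\chi_ju_j\in\h$, and its field is within $2\epsilon$ of $av_U$ on the disc for all $\nu\in\K$. Lemma~\ref{l:lie} finishes the proof.
\end{proof}

\subsection{Fields in higher dimensions}
For a vector field $v$, put $\check v(x)=-v(-x)$.

\begin{proposition}\label{p:all}
Let $\Omega$ be a smooth antisymmetric matrix field on $\R^d$, and let $v=\Div_\varphi\Omega$. If $a\in C(\K)$ vanishes on $\N$, then $a(\nu)v+a(\check\nu)\check v\in\g$.
\end{proposition}

\begin{proof}
The field $\check v$ comes from $\Omega(-x)$. Splitting $a$ and $\Omega$ into even and odd parts, it suffices to show that $av\in\g$ when $a$ and $\Omega$ have the same parity. By $C^1$ approximation on balls, we may assume that $\Omega$ is polynomial.

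Represent a polynomial by its symbol, replacing each product of Hermite polynomials $\prod_i\mathrm{He}_{k_i}(x_i)$ by $\prod_i\xi_i^{k_i}$. Then $x_j-\partial_j$ becomes multiplication by $\xi_j$, and the symbol of $\Div_\varphi\Omega$ is $-\Omega(\xi)\xi$. By linearity, it suffices to treat fields with symbol $\langle u,\xi\rangle^n(b\wedge b')\xi$, where $n$ has the parity of $a$.

The field with symbol $E(u,b)=\langle u,\xi\rangle^n(u\wedge b)\xi$ is a planar field in the span of $u$ and $b$. By Proposition~\ref{p:plane} and $SO(d)$ invariance, its product with $a$ lies in $\g$. Let $\partial_b$ denote differentiation in $u$ along $b$. Using
\[
\langle b,\xi\rangle(u\wedge b')\xi-\langle b',\xi\rangle(u\wedge b)\xi=\langle u,\xi\rangle(b\wedge b')\xi ,
\]
we find
\[
\partial_bE(u,b')-\partial_{b'}E(u,b)=(n+2)\,\langle u,\xi\rangle^n(b\wedge b')\xi .
\]
The left side lies in the span of the symbols $E(\cdot,\cdot)$, since that span is finite dimensional.
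\end{proof}

\section{Convergence of the scheduled F\"ollmer flow}\label{app:maps}
The odd diffeomorphism $x\mapsto(2\Phi(x_i)-1)_{i\le d}$ identifies $(\R^d,\gamma)$ with the cube $(-1,1)^d$ carrying the uniform probability measure. We work in these coordinates. For $U\in C_c^\infty$, the field $\partial_jU\,e_i-\partial_iU\,e_j$ corresponds to $\Div_\varphi\Omega$ with
\[
\Omega=\frac{U}{4\varphi_1(x_i)\varphi_1(x_j)}\;e_i\wedge e_j ,
\]
so Proposition~\ref{p:all} applies to it.

\subsection{Controlled swaps}
Divide the cube into congruent cells, with an even number of cells along each side. The next lemma builds swaps of cells that the target switches on and off.

\begin{lemma}\label{l:swap}
Let $P,P'$ be cells with $P'\ne\pm P$. Let $a\in C(\K;[0,1])$ vanish near $\N$, and let $\delta>0$. There is a family $g$ of measure-preserving diffeomorphisms, with $g$ and $g^{-1}$ reachable, such that for each $\nu$ the following hold outside a set of measure $\delta$.
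\begin{enumerate}
\item The map $g(\nu,\cdot)$ is the identity outside the four cells $\pm P,\pm P'$.
\item It preserves $P\cup P'$. It is the identity there if $a(\nu)=0$, and it exchanges $P$ and $P'$ if $a(\nu)=1$.
\item It acts in the same way on $-P$ and $-P'$, according to the value of $a(\check\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $P$ and $P'$ share a face. Their union is a box. It is disjoint from its reflection, because opposite cells differ in all $d\ge2$ coordinates. Write the box as the product of a two-dimensional rectangle containing the long side and a cube in the other coordinates.

Choose a smooth norm whose unit ball, centered in the rectangle, nearly fills it. The orbits of the Hamiltonian given by the squared norm all have the same period. Half a period gives the point reflection of the rectangle, which exchanges $P$ and $P'$. Scale the Hamiltonian so that the period is $2$. Compose it with a function of one variable to make it constant near the center and zero near and beyond the unit circle, changing its field only on a small set. Then multiply by a cutoff in the other coordinates.

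We obtain a smooth field $v$, supported in the box, whose time-one map exchanges $P$ and $P'$ outside an arbitrarily small set. By Proposition~\ref{p:all}, the time-one map of $a(\nu)v+a(\check\nu)\check v$ has the required properties.

In general, the grid of cells stays connected when one cell is removed. So there is a simple path of adjacent cells $P=P_0,P_1,\dots,P_j=P'$ that avoids $-P$. Choose an even function $\bar a\in C(\K;[0,1])$ that vanishes near $\N$ and equals $1$ on the support of $a$. Let $k$ be the result of applying in order the swaps of $(P_1,P_2),\dots,(P_{j-1},P_j)$, all controlled by $\bar a$.

Where $\bar a=1$, and outside a small set, $k$ fixes $\pm P$ and sends $\pm P_1$ to $\pm P'$. Let $g_1$ be the swap of $(P,P_1)$ controlled by $a$. Where $\bar a\neq1$, $g_1$ is the identity. So $g=kg_1k^{-1}$ works. All the maps preserve measure, so the measures of the exceptional sets simply add.
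\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}, simultaneous approximation}
Fix $\eta>0$.

\emph{Step 1: a permutation for each target.} The families $(T_\nu)$ and $(G_\nu)$ are compact in $L^1$. So we can divide the cube into $n$ congruent blocks $Q$ such that the block averages $\bar T_\nu$ and $\bar G_\nu$ are within $\eta$ of $T_\nu$ and $G_\nu$ in $L^1$, for all $\nu$. These averages are bounded uniformly in $\nu$. For a permutation $\pi$ of the blocks, let
\[
e(\pi,\nu)=\frac1n\sum_Q|\bar T_\nu(\pi Q)-\bar G_\nu(Q)| .
\]
The laws of $\bar T_\nu$ and $\bar G_\nu$ are both within $\eta$ of $\nu$ in the Wasserstein-1 distance. By Birkhoff's theorem, an optimal coupling of two uniform $n$-point measures is given by a permutation. Hence $\min_\pi e(\pi,\nu)\le2\eta$. On $\N$ we have $T_\nu=G_\nu$, so $e(\id,\nu)=0$.

There is therefore a continuous partition of unity $(\chi_\pi)$ on $\K$ such that $e(\pi,\cdot)<3\eta$ on the support of $\chi_\pi$, and $\chi_\pi$ vanishes near $\N$ for $\pi\neq\id$.

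\emph{Step 2: running the permutations side by side.} Divide each block into $2L$ congruent cells, with an even number along each side. Label them $(Q,l)$ with $l=\pm1,\dots,\pm L$, so that the reflection of $(Q,l)$ is $(-Q,-l)$.

Fix an order of the permutations, and split $[0,L]$ into consecutive intervals of lengths $L\chi_\pi(\nu)$. For $l\ge1$, let $a_{\pi,l}(\nu)$ be the length of the intersection of the interval of $\pi$ with $[l-1,l]$. These functions are continuous. For each $\nu$, all but at most $n!$ of the indices $l$ satisfy $a_{\pi,l}(\nu)=1$ for one $\pi$ and $a_{\pi,l}(\nu)=0$ for the others.

Write each $\pi\ne\id$ as a product of transpositions of blocks. For each $l\ge1$, replace each transposition $(Q\,Q')$ by the swap of $(Q,l)$ and $(Q',l)$ controlled by $a_{\pi,l}$. Let $g$ be the composition of these products over all $\pi$ and $l$. By Lemma~\ref{l:swap}, $g$ is reachable. Outside a set of arbitrarily small measure, $g(\nu,\cdot)$ sends
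\[
(Q,l)\text{ to }(\pi Q,l)\ \text{ if }a_{\pi,l}(\nu)=1,\qquad
(-Q,-l)\text{ to }(-\pi Q,-l)\ \text{ if }a_{\pi,l}(\check\nu)=1 .
\]
Apart from that set, in the first case the cells with index $l$ contribute at most $e(\pi,\nu)/2L$ to $\|\bar T_\nu\circ g-\bar G_\nu\|_1$. In the second case the cells with index $-l$ contribute at most $e(\pi,\check\nu)/2L$, by Condition~\ref{c:maps}(b). Each contribution is at most $3\eta/2L$.

The remaining cells have measure at most $n!/L$. Choosing $L$ large and then the exceptional sets small, we get $\|\bar T_\nu\circ g-\bar G_\nu\|_1\le4\eta$. Since $g$ preserves measure,
\[
\|T_\nu\circ g-G_\nu\|_1\le6\eta\qquad\text{for all }\nu\in\K .
\]

\emph{Step 3: an actual loop.} By compactness, each $T_\nu$ is within $\eta$ in $L^1$ of one of finitely many bounded Lipschitz maps. Choose $g_\lambda\in\G$ sufficiently close to $g$ on a sufficiently large compact set. Both maps preserve measure, so $\|T_\nu\circ g_\lambda-T_\nu\circ g\|_1\le3\eta$ for all $\nu$. By \eqref{eq:factor}, the schedule of $\lambda$ satisfies $\|T_\nu^\Sigma-G_\nu\|_1\le9\eta$. Take $\eta=\varepsilon/9$. \qed

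\subsection*{Proof of Theorem~\ref{thm:class}, classification}
Transports to a fixed $\nu$ have uniformly integrable squares. So $L^1$ and $L^2$ convergence are equivalent among them, and a limit of transports is a transport.

For (a), apply Theorem~\ref{thm:main} to $\K=\{\nu,\check\nu\}$, with $G_\nu$ arbitrary and $G_{\check\nu}(z)=-G_\nu(-z)$. For (b), apply it to $\K=\{\nu\}$. Conversely, every $T_\nu^\Sigma$ is odd in this case, by equivariance.

For (c), the scores are linear. So each $g_\lambda(\nu,\cdot)$ is linear, has positive determinant and preserves $\gamma$. It thus lies in $SO(d)$. By Lemma~\ref{l:curv}, every rotation is a limit of such maps. Now use \eqref{eq:factor} and $T_\nu=\Cov(\nu)^{1/2}$. \qed

\subsection*{Proof of Theorem~\ref{thm:opt} and Corollary~\ref{cor:euler}, the optimal map}
The set of centered measures with second moment at most $n$ satisfies Condition~\ref{c:fam}. By Remark~\ref{r:brenier}, Theorem~\ref{thm:main} applies to it with $G_\nu=T_\nu^{\opt}$ and $\varepsilon=1/n$. Let $\Sigma^n$ be the resulting schedule. Remark~\ref{r:trans} gives the $L^1$ bound whenever $\tr\Cov(\nu)\le n$. For fixed $\nu$, convergence in $L^1$ implies convergence in $L^2$, as above. This proves the theorem.

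For the corollary, choose $n\ge R$ with $1/n\le\varepsilon^2/8$, and take $\Sigma=\Sigma^n$. By \eqref{eq:tail} and $\|T_\nu^\Sigma\|_2\le\sqrt R$, we can choose $\delta$ so that $\|X_{1-\delta}-T_\nu^\Sigma\|_1\le\varepsilon^2/8$ for all targets with $\E|X|^2\le R$. By Markov's inequality, $|X_{1-\delta}-T^{\opt}_\nu(Z)|\le\varepsilon/2$ with probability at least $1-\varepsilon/2$.

These targets form a compact set. On each of the finitely many smooth pieces of the schedule in $[0,1-\delta]$, the functions $V$ and $\nabla V$ are continuous in $(\nu,t,x)$. So as $K\to\infty$, \eqref{eq:euler} converges to $X_{1-\delta}$ uniformly in $\nu$ and uniformly for $Z$ in a ball of probability $1-\varepsilon/2$. Choose $K$ so that this error is at most $\varepsilon/2$. \qed

\end{document}
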